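# Exact Rates for Model Selection Based on the Modulus of Continuity on Multi-Dimensional Grids

Claude

*Autonomous unpublished manuscript*

Key-words: Model selection, Modulus of continuity, Total variation denoising, Minimax risk

## Abstract

Koo and Kil proposed to select a regression function by adding its modulus of continuity to its empirical risk, and asked which modulus and which scale suit multi-dimensional inputs. We study these questions for $N$ samples on a periodic $d$-dimensional grid with Gaussian noise, minimizing over all functions on the grid. With the $L_1$ modulus and the square loss, the method is total variation denoising. In the plane, its optimally tuned worst-case squared error over a total variation ball has order $N^{-1/2}(\ln N)^{3/4}$, whereas the minimax order is $N^{-1/2}(\ln N)^{1/2}$. For bounded targets and $d\ge3$, the two orders are $N^{-1/d}(\ln N)^{1/2}$ and $(\ln N/N)^{1/d}$. The latter is attained by using the absolute loss and bounded fits. For a locally averaged $L_q$ modulus with $1<q<\infty$ and $d\ge3$, we find the exact order for the square loss over the corresponding Sobolev ball. It is minimax if and only if $d=3$ and $q\ge2$. The lower bounds hold even if the weight of the modulus is chosen with knowledge of both the data and the target.

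## 1 Introduction

Criteria such as AIC and BIC charge a regression model for its number of parameters. Koo and Kil [1] proposed to charge the fitted function for its modulus of continuity (MC) instead. Their criterion, the MCIC, adds a multiple of the MC at a scale $h_0$ to the $L_1$ empirical risk. They treated one input variable and left two questions for $d>1$: which MC should be used, and how should $h_0$ be set?

We examine these questions when the MC is the only control on complexity. The inputs form a periodic grid, the noise is Gaussian, and the criterion is minimized over all functions on the grid. The target has an $L_q$ modulus of the order of the grid spacing, and the criterion uses the same modulus. For $q>1$ we use a locally averaged version, defined in (2). With $r=\min(q,2)$, the orders of the worst-case squared error are as follows.

| Modulus and dimension | Square loss, best weight | Ratio to the minimax risk |
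|---|---|---|
| $q=1$, $d=2$ | $N^{-1/2}(\ln N)^{3/4}$ | $(\ln N)^{1/4}$ |
| $q=1$, $d\ge3$, bounded targets | $N^{-1/d}(\ln N)^{1/2}$ | $(\ln N)^{1/2-1/d}$ |
| $1<q<\infty$, $d=3$ | $N^{-r/(2r+1)}$ | bounded if $q\ge2$; at least a power of $N$ if $q<2$ |
| $1<q<\infty$, $d=4$ | $N^{-r/(2r+2)}(\ln N)^{(r-1)/(r+1)}$ | $(\ln N)^{1/3}$ if $q\ge2$; at least a power of $N$ if $q<2$ |
| $1<q<\infty$, $d\ge5$ | $N^{-2r/(d(r+1))}$ | at least a power of $N$ |

In the second row, the loss disappears if one uses the $L_1$ empirical risk, as in [1], with bounded fits and $h_0$ of order $(\ln N/N)^{1/d}$.

The case $q=1$ is the total variation denoising of Rudin, Osher and Fatemi [2]. Hütter and Rigollet [3] bounded its error by $N^{-1/2}\ln N$ in the plane and by $N^{-1/d}(\ln N)^{1/2}$ for $d\ge3$. Sadhanala, Wang and Tibshirani [4] proved the minimax lower bound $N^{-1/d}(\ln N)^{1/2}$ for targets that need not be bounded. These results leave open whether the method is optimal in the plane. We show that it is not, however it is tuned. For bounded targets, del Álamo, Li and Munk [5] found the minimax rate in white noise up to logarithms. Madrid Padilla and Chatterjee [6] analyzed the absolute loss, also up to logarithms.

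For $q=2$ the estimator is linear, and Green, Balakrishnan and Tibshirani [7] obtained the upper bounds in the table on neighborhood graphs. Least squares over a large fixed class can be suboptimal [8], and this was recently established for a prescribed Lipschitz bound [9]. Such results do not say what tuning the bound can achieve. To our knowledge, the exact rates for $q\ne1,2$ are new.

The exponents $3/4$ and $1/d$ come from the matching theorems of Leighton and Shor [10] and Shor and Yukich [11]. We use the first in the Gaussian form given by Ding and Wirth [12]. For $q>1$, we apply the Gaussian Poincaré inequality to a linearized equation. This idea is familiar from stochastic homogenization [13], and random surfaces with uniformly convex interactions have the same critical dimension four [14]. Our interaction is degenerate. The main step is to show that fitting the noise makes the linearized equation sufficiently elliptic.

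Section 2 defines the criteria. Section 3 treats the $L_1$ modulus, and Section 4 treats the $L_q$ modulus. Section 5 compares the $L_1$ and $L_2$ empirical risks, and Section 6 concludes.

## 2 Model Selection Criteria on Multi-Dimensional Grids

Let $d\ge2$, let $m$ be a power of two, and put $T=(\mathbb Z/m\mathbb Z)^d$, $N=m^d$ and $h=1/m$. A site $x\in T$ represents the input $hx$. We observe

$$y(x)=f(x)+\epsilon(x),\qquad x\in T, \tag{1}$$

where the $\epsilon(x)$ are independent standard normal variables.

The inner product $\langle\cdot,\cdot\rangle$, the norms $\|\cdot\|_p$ and the mean $\bar g$ are averages over $T$, and $\|\cdot\|=\|\cdot\|_2$. Sums are not normalized. The expected square loss of $g$ at a uniformly chosen site is $1+\|g-f\|^2$, so we study $\|g-f\|^2$.

Write $\nabla g(x)=(g(x+e_i)-g(x))_{i\le d}$, and let $\nabla^*$ be the adjoint. Up to constants, the $L_q$ modulus at the sample spacing is $\|\nabla g\|_q$. For $q=1$ we take $\omega_1(g)=\|\nabla g\|_1$, using either the Euclidean or the $\ell_1$ length of $\nabla g(x)$. These choices give the isotropic and anisotropic total variation. Elsewhere, $|\cdot|$ is Euclidean.

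For $1<q<\infty$, fix any $\vartheta\in(0,1)$. Let $k_t$, $t\in\mathbb Z^d$, be the probability weights proportional to $\vartheta^{|t_1|+\dots+|t_d|}$, and put

$$Kg(x)=\sum_tk_tg(x+t),\qquad Dg=(K|\nabla g|^2)^{1/2},\qquad \omega_q(g)=\|Dg\|_q. \tag{2}$$

Thus $Dg(x)$ is the root mean square increment of $g$ near $x$. Since $k_0^{1/2}|\nabla g|\le Dg\le\sum_tk_t^{1/2}|\nabla g(\cdot+t)|$, we have $\omega_q(g)\asymp\|\nabla g\|_q$. Here and below, $c$, $C$ and the constants in $\asymp$ depend only on $d,q,\vartheta$, and $m$ is sufficiently large.

The classes of targets are

$$\mathcal F_q=\{f:\omega_q(f)\le h\},\qquad \mathcal F_1^b=\{f\in\mathcal F_1:\|f\|_\infty\le1\}.$$

For $\lambda>0$, let $f_\lambda$ minimize

$$\tfrac12\|y-g\|^2+\tfrac\lambda q\,\omega_q(g)^q \tag{3}$$

over all $g:T\to\mathbb R$. The risks with the best fixed weight and with an oracle weight are

$$R_{\rm fix}(\mathcal F)=\inf_\lambda\sup_{f\in\mathcal F}E\|f_\lambda-f\|^2,\qquad R_{\rm or}(\mathcal F)=\sup_{f\in\mathcal F}E\inf_\lambda\|f_\lambda-f\|^2 .$$

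Clearly $R_{\rm or}\le R_{\rm fix}$. The minimax risk over all estimators is denoted by $R_{\min}$.

A lower bound on $R_{\rm or}$ applies to every rule for choosing $\lambda$. It also applies to every criterion that is strictly increasing in both $\|y-g\|$ and $\omega_q(g)$. Indeed, by convexity, a minimizer of such a criterion is some $f_\lambda$ or one of the limits $y$ and $\bar y$.

We use Gaussian concentration and three other standard facts. First, on a cube $Q$ of side $\ell$, with $g_Q$ the mean of $g$ on $Q$,

$$\sum_Q|g-g_Q|\le C\ell\sum_Q|\nabla g|. \tag{4}$$

Second, a Lipschitz function $F$ of $\epsilon$ satisfies [15]

$$E|F-EF|^p\le C_p\,E|\operatorname{grad}F|^p\quad(p\ge1),\qquad C_2=1. \tag{5}$$

Third, let $\theta_I$ be the wavelet coefficients of $f$ in the Haar basis, normalized in the Euclidean norm. Soft thresholding at $\sqrt{2\ln N}$ has risk at most [16]

$$\frac CN\Big(\ln N+\sum_I\min(\theta_I^2,\ln N)\Big). \tag{6}$$

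## 3 Criteria Based on the Modulus of Continuity in the $L_1$ Sense

In this section $q=1$. Put $\Lambda=(\ln N)^{3/4}$ for $d=2$ and $\Lambda=(\ln N)^{1/2}$ for $d\ge3$. Let $\partial A$ be the set of grid edges with exactly one end in $A$. We need the following result [10, 12].

**Theorem (Gaussian sums relative to the perimeter)** *Let $\epsilon$ be independent standard normal variables on a square of side $n\ge3$ in $\mathbb Z^2$. Let $\Gamma_n$ be the maximum of $|\sum_A\epsilon|/|\partial A|$ over nonempty subsets $A$ of the square. Then $E\Gamma_n\asymp(\ln n)^{3/4}$.*

Since $|A|^{1/2}\le|\partial A|$, the variable $\Gamma_n$ is 1-Lipschitz in $\epsilon$. The maximum is attained on a connected set. The version for connected sets through a given point is equivalent, because a union bound over that point costs only $O(\sqrt{\ln n})$.

We also use an elementary bound. Let $P_j$ denote averaging over dyadic cubes of side $2^j$.

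**Lemma 1** *Let $Q$ be a dyadic cube of side $2^n$, and put $S_Q(\zeta)=\sum_{j=0}^n2^j\max_Q|P_j\zeta|$. Then*

$$\Big|\sum_Q\zeta\,(g-g_Q)\Big|\le CS_Q(\zeta)\sum_Q|\nabla g|.$$

*If $g$ vanishes on the boundary sites of $Q$, then $g_Q$ may be omitted.*

**Proof.** Write $g-g_Q=\sum_{j<n}(P_jg-P_{j+1}g)$. In the sum against the $j$th term, $\zeta$ may be replaced by $P_j\zeta$. By (4), that term has absolute sum at most $C2^j\sum_Q|\nabla g|$. For the last assertion, use $\sum_Q|g|\le2^n\sum_Q|\nabla g|$. □

**Theorem 1** *Let $d\ge2$, $q=1$, and let $\mathcal F$ be $\mathcal F_1$ or $\mathcal F_1^b$. Then*

$$R_{\rm or}(\mathcal F)\asymp R_{\rm fix}(\mathcal F)\asymp h\Lambda .$$

*The lower bound is attained by a target with values in $\{0,1\}$. It remains valid if (3) is minimized only over $\|g\|_\infty\le1$.*

**Proof.** Write $z=f_\lambda-f$.

*Upper bound.* We first show that, with probability at least $1-N^{-2}$,

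$$|\langle\epsilon,g-\bar g\rangle|\le C_1\Lambda\,\omega_1(g)\quad\text{for all }g. \tag{7}$$

For $d\ge3$, a union bound gives $\max|P_j\epsilon|\le C2^{-jd/2}\sqrt{\ln N}$ for all $j$, and Lemma 1 applies.

For $d=2$, regard $T$ as a square in $\mathbb Z^2$ and extend $g-\bar g$ by zero. Each boundary value is at most the mean of $|g-\bar g|$ along its row or column plus the variation along that line. By (4), the extension therefore has total variation at most $C\sum_T|\nabla g|$. Integrating over its level sets gives $|\langle\epsilon,g-\bar g\rangle|\le C\Gamma_m\omega_1(g)$. Concentration of $\Gamma_m$ proves (7).

Take $\lambda=C_1\Lambda$. Optimality of $f_\lambda$ gives

$$\|z\|^2\le\langle\epsilon,z\rangle+\lambda\big(\omega_1(f)-\omega_1(f_\lambda)\big).$$

Hence $\|z\|^2\le\bar\epsilon^{\,2}+4\lambda h$ on the event (7), and $\|z\|^2\le\|\epsilon\|^2+2\lambda h$ always. So $E\|z\|^2\le Ch\Lambda$.

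*The target for the lower bound.* Let $\ell$ be the power of two in $[\Lambda,2\Lambda)$. Choose $M=\lfloor chN/\ell^{d-1}\rfloor$ dyadic cubes of side $\ell$ in the half $0\le x_1<m/2$ of $T$. Let $f=1$ on the concentric cubes of side $\ell/4$, and $f=0$ elsewhere. For small $c$, we have $f\in\mathcal F_1^b$.

For every $\lambda$, the optimality conditions provide a vector field $w$ and a function $\mu$ with

$$\epsilon-z=\nabla^*w+\mu,\qquad |w_i|\le\lambda,\qquad w\cdot\nabla f_\lambda\ge\lambda|\nabla f_\lambda|. \tag{8}$$

In the unrestricted problem $\mu=0$. In the restricted problem, $\mu f_\lambda\ge0$, and $\mu=0$ wherever $|f_\lambda|<1$.

*Small weights.* There is $c_0>0$ such that, with probability tending to one, the other half of $T$ contains at least $Nh^{2/3}$ disjoint sets $A$ satisfying

$$\Big|\sum_A\epsilon\Big|\ge2c_0\Lambda|\partial A|,\qquad |\partial A|\ge|A|^{1/2}.$$

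For $d=2$, divide that half into squares with side of order $m^{1/4}$. There are at least $cNh^{1/2}$ squares. By the quoted theorem and concentration, each independently contains such a set with probability at least $1/2$. For $d\ge3$, use the single sites at which $|\epsilon(x)|\ge\sqrt{\ln m}$.

Let $\lambda\le c_0\Lambda$. If $\mu$ does not vanish on such a set $A$, then $|z|=1$ somewhere on $A$. Otherwise, (8) gives $|\sum_A(\epsilon-z)|\le\lambda|\partial A|$, and so $|\sum_Az|\ge c_0\Lambda|\partial A|\ge|A|^{1/2}$. In both cases $\sum_Az^2\ge1$. Thus $\|z\|^2\ge h^{2/3}\ge h\Lambda$ for all these $\lambda$ simultaneously.

*Large weights.* Each chosen cube $Q$ satisfies $ES_Q(\epsilon)\le C(\ln\ell)^{3/2}$. With probability tending to one, at least half of them therefore have $S_Q(\epsilon)\le\sqrt\Lambda$. Fix such a cube and any $\lambda\ge c_0\Lambda$. Suppose that $\sum_Qz^2\le\delta^2\ell^d$, where $\delta$ is a small constant.

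Choose $0\le\chi\le1$ equal to one on the concentric cube of side $\ell/2$, equal to zero outside that of side $3\ell/4$, and with $|\nabla\chi|\le C/\ell$. Applying (4) on the cube of side $\ell/2$ gives

$$W:=\sum\chi|\nabla f_\lambda|\ge(c-C\delta)\ell^{d-1}\ge c'\ell^{d-1}.$$

At the ends of edges on which $\chi$ varies, $f_\lambda=z$. The product rule therefore gives

$$\sum|\nabla(\chi f_\lambda)-\chi\nabla f_\lambda|\le C\delta\ell^{d-1}\le C\delta W.$$

Multiply (8) by $\chi f_\lambda$ and sum. Using Lemma 1 and $-z\chi f_\lambda\le|z|f$, we obtain

$$\lambda(1-C\delta)W\le\sum(\epsilon-z)\chi f_\lambda\le C\sqrt\Lambda\,W+\delta\ell^d.$$

Hence $\lambda/2\le C\sqrt\Lambda+C\delta\Lambda$. This is impossible for small $\delta$ and large $m$. Consequently,

$$\|z\|^2\ge\frac{M\delta^2\ell^d}{2N}\ge ch\Lambda$$

for all $\lambda\ge c_0\Lambda$ simultaneously. □

In the plane, the weight must reach the order $(\ln N)^{3/4}$ to prevent contours from following the noise. A weight of that size distorts small features that other estimators can detect. The following comparison uses standard arguments.

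**Theorem 2** *For $d\ge2$, $R_{\min}(\mathcal F_1^b)\ge ch(\ln N)^{1/d}$. For $d=2$,*

$$R_{\min}(\mathcal F_1^b)\asymp R_{\min}(\mathcal F_1)\asymp h(\ln N)^{1/2}.$$

**Proof.** Let $\ell$ be the largest power of two with $\ell^d\le(\ln m)/8$. Arrange the dyadic cubes of side $\ell$ in groups of $n=2dm/\ell$, discarding any remainder. Choose one cube from each group, uniformly and independently, and let $f$ be the indicator of their union. Then $\omega_1(f)\le2d/(n\ell)=h$.

Two choices within a group have Kullback–Leibler divergence $\ell^d\le(\ln n)/4$ and squared Euclidean distance $2\ell^d$. By Fano's inequality [17], every estimator has expected sum of squared errors at least $c\ell^d$ on each group. Its risk is therefore at least $c/n\asymp h\ell$.

For $d=2$, Cohen, DeVore, Petrushev and Xu [18] proved that the Haar coefficients satisfy

$$\#\{I:|\theta_I|>t\}\le Ct^{-1}\sum_T|\nabla f|.$$

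For $f\in\mathcal F_1$, integration gives $\sum_I\min(\theta_I^2,\ln N)\le CNh\sqrt{\ln N}$. Now apply (6). □

## 4 Criteria Based on the Modulus of Continuity in the $L_q$ Sense

Let $d\ge3$ and $1<q<\infty$. Put $r=\min(q,2)$ and $q'=q/(q-1)$, and write $\lambda=a^{1-q}$. Define

$$v(a)=\begin{cases}a^{3/2},&d=3,\\ a^2\ln(e/a),&d=4,\\ a^2,&d\ge5.\end{cases}$$

We first study the fit to pure noise. Let $\Psi(g)=\omega_q(g)^q/q$, let $u=u_a$ minimize (3) for $y=\epsilon$, and put $\phi=u/a$. The optimality equation is

$$\epsilon-u=\Psi'(\phi)=\nabla^*(B\nabla\phi),\qquad B=K\big[(D\phi)^{q-2}\big]. \tag{9}$$

Unless $\epsilon$ is constant, $\phi$ is not constant. Then $D\phi>0$ everywhere, and $\Psi$ is smooth near $\phi$. All these random fields are stationary under translations of $T$.

The Hessian of $|X|^q/q$ has eigenvalues comparable to $|X|^{q-2}$. Hence $H=\Psi''(\phi)$ satisfies

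$$\langle g,Hg\rangle\asymp\langle(D\phi)^{q-2},(Dg)^2\rangle=\langle B,|\nabla g|^2\rangle. \tag{10}$$

Homogeneity gives $H\phi=(q-1)\Psi'(\phi)$. Differentiating (9), we find

$$\frac{\partial u}{\partial\epsilon}=J:=a(a+H)^{-1},\qquad a\frac{\partial u}{\partial a}=(I-J)u. \tag{11}$$

In particular, $\|u_a\|$ is nondecreasing in $a$, and $\|a\,\partial_au\|\le\|u\|$. The map $\epsilon\mapsto u$ is odd and 1-Lipschitz.

Let $\xi=\nabla(\nabla^*\nabla)^{-1}(\epsilon-\bar\epsilon)$ and $\Xi=\|\xi\|_{q'}^{q'}$. The eigenvalues of $\nabla^*\nabla$ are $4\sum_i\sin^2(\pi n_i/m)$, $n\in T$. Since $d\ge3$, the Gaussian vector $\xi(0)$ has bounded variance, and $E\Xi\le C$. Pairing (9) with $\phi-\bar\phi$ gives $\|D\phi\|_q^q\le\langle\xi,\nabla\phi\rangle$. By Hölder's inequality,

$$\|D\phi\|_q^q\le C\Xi\qquad\text{for all }a>0. \tag{12}$$

The next lemma counts small eigenvalues without assuming uniform ellipticity. Its proof follows the method of Rumin [19].

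**Lemma 2** *Let $B>0$ be a stationary random field on $T$, let $p>d/2$, and put $\beta=(EB(0)^{-p})^{1/p}$. The expected fraction $n(s)$ of eigenvalues of $\nabla^*B\nabla$ in $[0,s]$ satisfies*

$$n(s)\le C_p\big((\beta s)^{d/2}+N^{-1}\big).$$

**Proof.** Let $V(x)$ be the $x$th column of the spectral projection onto $[0,s]$, and write $n=n(s)$. Then

$$|V(x)|\le1,\qquad E|V(0)|^2=n,\qquad E\big[B(0)|\nabla V(0)|^2\big]\le sn.$$

Put $\nu=2p/(p+1)$. Hölder's inequality gives $(E|\nabla V(0)|^\nu)^{1/\nu}\le(\beta sn)^{1/2}$.

Consider the mean of $V$ over a cube of side $\ell\le m$ containing $0$. Its length is at most $\ell^{-d/2}$, since a projection is a contraction. Its distance from $V(0)$ has $L_\nu$ norm at most $d\ell(\beta sn)^{1/2}$. For $4/N\le\tau\le1$, take $\ell=\lceil(4/\tau)^{1/d}\rceil$. Markov's inequality gives

$$\Pr\{|V(0)|^2>\tau\}\le C\tau^{-\gamma}(\beta sn)^{\nu/2},\qquad\gamma=\nu\Big(\frac12+\frac1d\Big)>1.$$

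If $n\ge8/N$, integration over $\tau\ge n/2$ yields $n/2\le C_pn^{1-\gamma}(\beta sn)^{\nu/2}$. This rearranges to $n\le C_p(\beta s)^{d/2}$. □

**Lemma 3** *There is $p>d/2$ such that the field $B$ in (9) satisfies*

$$EB(0)\le C,\qquad EB(0)^{-p}\le C\qquad(h^2\le a\le1).$$

*If $q\ge2$, then also $E\sup_{a\le1}B(0)^{-1}\le C$.*

**Proof.** For $q=2$ we have $B=1$. Otherwise, put $b=B^{1/(q-2)}$. Since $D\phi(x+t)\ge k_t^{1/2}|\nabla\phi(x)|$, we have $|\nabla\phi|\le Cb$ for either sign of $q-2$. Hence $|B\nabla\phi|\le Cb^{q-1}$.

The values of $B$ at neighboring sites have ratio in $[\vartheta,1/\vartheta]$. Applying $\nabla$ to (9) therefore gives

$$|\nabla\epsilon(x)|\le C\big(b(x)+b(x)^{q-1}\big)\qquad\text{for all }a\le1.$$

For any fixed $n$, use this bound on $n$ disjoint edges near $0$. The increments of $\epsilon$ on these edges are independent, so

$$\Pr\Big\{\inf_{a\le1}b(0)<\delta\Big\}\le C_n\delta^{\,n\min(1,q-1)}\qquad(0<\delta\le1).$$

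Thus each fixed negative moment of $\inf_{a\le1}b(0)$ is bounded for large $m$. For $q>2$ this proves both assertions about $B^{-1}$, and (12) gives $EB(0)\le C$. For $q<2$ it proves $EB(0)\le C$.

It remains to bound $EB(0)^{-p}$ for $q<2$. Choose $\kappa\in[1,d/2)$ so close to $d/2$ that $p=q\kappa/(2-q)>d/2$. Put

$$F_x=D\phi(x)^{q/2},\qquad Z=EF_0^{2\kappa}<\infty,\qquad G=(a+H)^{-1}.$$

Jensen's inequality gives $B^{-1}\le K[(D\phi)^{2-q}]$. Hence $\beta^p:=EB(0)^{-p}\le Z$.

Define positive semidefinite matrices $Q_x$ by

$$g^{\mathsf T}Q_xg=D\phi(x)^{q-2}\,D(Gg)(x)^2.$$

By (11), $|\operatorname{grad}F_x|^2\le\|Q_x\|_{\rm op}$. By (10), $\sum_xQ_x\preceq CGHG\preceq CG$. In particular, $F_x$ is Lipschitz. McCarthy's inequality [20] states that $\sum_x\operatorname{tr}Q_x^\kappa\le\operatorname{tr}(\sum_xQ_x)^\kappa$ for $\kappa\ge1$. With stationarity and Lemma 2, it gives

$$E|\operatorname{grad}F_0|^{2\kappa}\le\frac CNE\operatorname{tr}G^\kappa\le C\int_0^\infty\frac{\min\{1,(\beta s)^{d/2}\}}{s^{\kappa+1}}\,ds+\frac{C}{Na^\kappa}\le C(\beta^\kappa+1).$$

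By (12), $EF_0\le C$. Inequality (5) now yields $Z\le C(1+Z^{\kappa/p})$. Since $\kappa<p$, we conclude that $Z\le C$. □

**Theorem 3** *For $d\ge3$, $1<q<\infty$ and $h^2\le a\le1$, the fit to pure noise satisfies $E\|u_a\|^2\asymp v(a)$.*

**Proof.** Since $Eu=0$, inequality (5) and Lemmas 2 and 3 give

$$E\|u\|^2\le\frac1NE\operatorname{tr}J^2\le C\int_0^\infty\frac{a^2\min(1,s^{d/2})}{(a+s)^3}\,ds+\frac CN\le Cv(a).$$

For the lower bound, Gaussian integration by parts gives $E[u(x)\epsilon(x')]=EJ(x,x')$. Bessel's inequality then gives $E\|u\|^2\ge N^{-1}\operatorname{tr}[(EJ)^2]$. By operator convexity of the inverse, (10) and Lemma 3,

$$EJ\succeq a(a+EH)^{-1}\succeq a(a+C\nabla^*\nabla)^{-1}.$$

For $s\le1$, a fraction at least $cs^{d/2}$ of the eigenvalues of $\nabla^*\nabla$ lie in $[0,s]$. Therefore

$$E\|u\|^2\ge c\int_0^1\frac{a^2s^{d/2}}{(a+s)^3}\,ds\ge cv(a).\qquad□$$

Thus, for every $1<q<\infty$, the estimator passes noise of the same order as the linear smoother $(I+a^{-1}\nabla^*\nabla)^{-1}$. We can now determine its risk.

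**Theorem 4** *Let $d\ge3$ and $1<q<\infty$, and let $\omega_q$ be given by (2). Then*

$$R_{\rm or}(\mathcal F_q)\asymp R_{\rm fix}(\mathcal F_q)\asymp\begin{cases}h^{3r/(2r+1)},&d=3,\\ h^{2r/(r+1)}(\ln N)^{(r-1)/(r+1)},&d=4,\\ h^{2r/(r+1)},&d\ge5.\end{cases}$$

*This order is attained at $\lambda=a_*^{1-q}$, where $a_*\in(0,1)$ solves $v(a_*)=a_*^{1-r}h^r$.*

**Proof.** The stated order is that of $v_*:=v(a_*)$. Note that $a_*\to0$, $a_*/h\to\infty$ and $Nv_*\to\infty$. We use two standard inequalities for vectors in a Hilbert space:

$$\tfrac1q|X+Z|^q-\tfrac1q|X|^q-|X|^{q-2}X\cdot Z\le C|Z|^q+C\,1_{\{q>2\}}|X|^{q-2}|Z|^2, \tag{13}$$

$$\big(|X+Z|^{q-2}(X+Z)-|X|^{q-2}X\big)\cdot Z\ge c(|X|+|Z|)^{q-2}|Z|^2. \tag{14}$$

*Upper bound.* Put $\psi=f_\lambda-u_a$, with the same noise in both fits. By (9), $\psi$ minimizes

$$\tfrac12\|f-\psi\|^2+\lambda\big[\Psi(u+\psi)-\Psi(u)-\langle\Psi'(u),\psi\rangle\big].$$

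The bracket is nonnegative. Compare with $\psi=f$, and use (13), Hölder's inequality and (12). This gives

$$\|\psi-f\|^2\le C(1+\Xi)\,a^{1-r}\omega_q(f)^r\qquad\text{for all }a\ge\omega_q(f). \tag{15}$$

Taking $a=a_*$ and using Theorem 3 proves $R_{\rm fix}\le Cv_*$.

*The response for $a\le a_*$.* We claim that there is a stationary field $Y\ge0$, with $EY(0)\le C$, that has the following property. Whenever $f=\nabla^*\eta$ and $|\eta|\le1$,

$$\langle\psi,f\rangle\le\tfrac14\|f\|^2+a_*\langle Y,|\eta|^2\rangle\qquad\text{for all }a\le a_*. \tag{16}$$

The optimality equation is $f-\psi=\lambda[\Psi'(u+\psi)-\Psi'(u)]$. Pairing it with $\psi$ and using (14), we get

$$\mathcal E:=\lambda\langle(Du+D\psi)^{q-2},(D\psi)^2\rangle\le C\langle f-\psi,\psi\rangle\le C\|f\|^2.$$

Also $\langle\psi,f\rangle=\langle\nabla\psi,\eta\rangle$.

If $q\ge2$, then $\mathcal E\ge a^{-1}\langle B,|\nabla\psi|^2\rangle$. Young's inequality gives (16) with $Y=C\sup_{a\le1}B^{-1}$, and Lemma 3 bounds $EY(0)$.

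If $q<2$, apply Young's inequality with exponents $(2,2)$ where $D\psi\le Du$, and with exponents $(q,q')$ elsewhere. For every $\theta>0$, this gives

$$\langle\nabla\psi,\eta\rangle\le\theta\mathcal E+C_\theta\Big(a^{q-1}\langle(Du)^{2-q},|\eta|^2\rangle+a\|\eta\|_{q'}^{q'}\Big).$$

Since $q'>2$, inequality (16) holds with

$$Y=C\Big[1+\sup_{a\le a_*}(Du_a/a_*)^{2-q}\Big].$$

To bound its mean, put $\dot u=a\,\partial_au=(I-J)u$. The matrix $I-J$ commutes with $H$ and lies between $0$ and $I$, so $\langle\dot u,H\dot u\rangle\le\langle u,Hu\rangle$. By the Cauchy–Schwarz inequality, (10) and (12),

$$\|a\,\partial_a(Du)^q\|_1\le q\langle(Du)^{q-1},D\dot u\rangle\le C\|Du\|_q^q\le Ca^q\Xi.$$

By (12), $Du_a\to0$ as $a\to0$. Integrating against $da/a$ gives $E\sup_{a\le a_*}Du_a(0)^q\le Ca_*^q$. Since $2-q<q$, we obtain $EY(0)\le C$.

*The target for the lower bound.* Put $\ell=\lfloor c_1a_*^{-1/2}\rfloor$, with $c_1<1$ to be chosen. Fix a nonzero smooth function $\chi$ supported in $(0,1)^d$, with $|\chi|\le1$. Take disjoint cubes of side $\ell$, with corners $x_j$, that occupy a fraction $\rho$ of $T$. Set $\eta(x)=\alpha\chi((x-x_j)/\ell)e_1$ on these cubes and $\eta=0$ elsewhere. Then $f=\nabla^*\eta$ satisfies

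$$\|f\|^2\asymp\alpha^2\rho\ell^{-2},\qquad\|\eta\|^2\le C\ell^2\|f\|^2,\qquad\omega_q(f)\le C\alpha\rho^{1/q}\ell^{-2}.$$

Fix $c_1$ so small that, by Markov's inequality,

$$a_*\langle Y,|\eta|^2\rangle\le\tfrac14\|f\|^2 \tag{17}$$

with probability at least $0.9$.

Let $\delta>0$ be a small constant. For $q\ge2$, take $\alpha=\delta h/a_*$ and $\rho\asymp1$. For $q<2$, take $\alpha=\delta$ and $\rho\asymp(h/a_*)^q$. The latter choice is possible because $(h/a_*)^qN/\ell^d\ge(a_*/h)^{d-q}\ge1$. In both cases,

$$\omega_q(f)\le C\delta h\le h,\qquad\|f\|^2\asymp\delta^2v_*.$$

*The range $a\ge a_*$.* By (5), the variance of $\|u_a\|$ is at most $1/N$. By Theorem 3, $\|u_{a_*}\|^2\asymp v_*$ with probability tending to one. Also $\Xi\le C$ with probability at least $0.9$. On these events, (15) and the monotonicity of $\|u_a\|$ give, for all $a\ge a_*$,

$$\|f_\lambda-f\|\ge\|u_{a_*}\|-C(\delta^rv_*)^{1/2}\ge cv_*^{1/2},$$

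provided that $\delta$ is small enough. We now fix such a $\delta$.

*The range $a\le a_*$.* We first show that, with probability tending to one,

$$\sup_{a\le a_*}|\langle u_a,f\rangle|\le\tfrac14\|f\|^2. \tag{18}$$

Fix $\theta\in(0,1)$. With probability tending to one, every $a\le\theta a_*$ satisfies $\|u_a\|^2\le\|u_{\theta a_*}\|^2\le C\theta v_*$. On $[\theta a_*,a_*]$, take a net of spacing $\theta$ in $\ln a$. Its size does not depend on $m$. By (11), each $u_a$ in this range is within $\theta\|u_{a_*}\|$ of the fit at a net point. At each net point, $\langle u_a,f\rangle$ has mean zero and variance at most $\|f\|^2/N=o(\|f\|^4)$. A sufficiently small $\theta$ gives (18).

Combining (16), (17) and (18), we obtain

$$\langle f-f_\lambda,f\rangle=\|f\|^2-\langle\psi,f\rangle-\langle u_a,f\rangle\ge\tfrac14\|f\|^2$$

for all $a\le a_*$. Hence $\|f_\lambda-f\|\ge\|f\|/4$ in this range.

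The two ranges together give $\inf_\lambda\|f_\lambda-f\|^2\ge cv_*$ with probability at least $0.8-o(1)$. □

**Corollary 1** *Under the assumptions of Theorem 4, the ratio $R_{\rm or}(\mathcal F_q)/R_{\min}(\mathcal F_q)$ is bounded if and only if $d=3$ and $q\ge2$. It has order $(\ln N)^{1/3}$ if $d=4$ and $q\ge2$. In all other cases it is at least a positive power of $N$.*

**Proof.** For $q\ge2$, the minimax risk has the classical order $h^{2d/(d+2)}$. Averaging over dyadic cubes of side $\ell\asymp h^{-2/(d+2)}$ has risk at most $C(\ell^2h^2+\ell^{-d})$. Assouad's lemma [17], applied to bumps of side $\ell$ and height $ch\ell$, gives the matching lower bound.

For $q<2$, put $\gamma=\min\{q,2d/(d+2)\}$. By (4) and Hölder's inequality, a Haar coefficient on a cube $Q$ of side $\ell$ satisfies

$$|\theta_I|^q\le C\ell^{q(1+d/2)-d}\sum_Q|\nabla f|^q.$$

The coefficients at this scale therefore satisfy

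$$\frac1N\sum\min(\theta_I^2,1)\le C\ell^{-d}\min\{1,(\ell^{1+d/2}h)^q\}\le Ch^\gamma.$$

By (6), $R_{\min}(\mathcal F_q)\le Ch^\gamma\ln^2N$. For $1<q<2$, the exponent of $h$ in Theorem 4 is strictly smaller than $\gamma$. □

## 5 Model Selection Using the $L_1$ versus the $L_2$ Empirical Risk

The MCIC of [1] uses the absolute loss, and it bounds the MC at scale $h_0$ by $h_0$ times a norm of the derivative. Its counterpart for the $L_1$ modulus is

$$\mathrm{MCIC}(g)=\|y-g\|_1+h_0\,\frac{\omega_1(g)}h. \tag{19}$$

We analyze it through level sets, as Chan and Esedoḡlu [21] did for the deterministic problem. The bound on the noise is analogous to that of Shor and Yukich [11].

**Theorem 5** *Let $d\ge3$ and $h_0=C_2(\ln N/N)^{1/d}$, where $C_2$ is a sufficiently large constant. Let $\tilde f$ minimize (19) over $\|g\|_\infty\le1$. Then*

$$\sup_{f\in\mathcal F_1^b}E\|\tilde f-f\|^2\asymp R_{\min}(\mathcal F_1^b)\asymp\Big(\frac{\ln N}N\Big)^{1/d}.$$

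**Proof.** The lower bound is in Theorem 2. For $t\in[-1,1]$, put

$$s_t(x)=\operatorname{sign}(t-y(x)),\qquad\zeta_t=s_t-Es_t.$$

For each $t$, the variables $\zeta_t(x)$ are independent, centered and bounded by $2$. Apply Hoeffding's inequality to all dyadic cubes and all $t\in N^{-1}\mathbb Z\cap[-1,1]$. Since $s_t$ is monotone in $t$ and $Es_t$ is 1-Lipschitz in $t$, the resulting bound extends to all $t\in[-1,1]$. Thus, with probability at least $1-N^{-1}$,

$$\max|P_j\zeta_t|\le C\min\{1,\,2^{-jd/2}\sqrt{\ln N}\}\qquad\text{for all }j,t.$$

Because $d\ge3$, summation over $j$ gives $S_T(\zeta_t)\le C(\ln N)^{1/d}$. Also $|\bar\zeta_t|\le C\sqrt{\ln N/N}\le Ch$.

For $\|g\|_\infty\le1$, put $G_t=1_{\{g>t\}}-1_{\{f>t\}}$. Then

$$\|y-g\|_1-\|y-f\|_1=\int_{-1}^1\langle Es_t,G_t\rangle\,dt+\int_{-1}^1\langle\zeta_t,G_t\rangle\,dt.$$

We have $Es_t=2\Phi(t-f)-1$, where $\Phi$ is the normal distribution function. The normal density is bounded below on $[-2,2]$, so the first integral is at least $c\|g-f\|^2$. By Lemma 1 and the coarea formula, the second is at most

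$$C(\ln N)^{1/d}\big(\omega_1(g)+\omega_1(f)\big)+Ch$$

in absolute value.

Take $g=\tilde f$ and use $\mathrm{MCIC}(\tilde f)\le\mathrm{MCIC}(f)$. For large $C_2$, the penalty absorbs the term containing $\omega_1(\tilde f)$, leaving $c\|\tilde f-f\|^2\le2h_0+Ch$. The exceptional event contributes at most $4/N$ to the risk. □

The difference from Theorem 1 comes from single observations. Under the square loss, a weight of order $\sqrt{\ln N}$ is needed to suppress isolated large noise values. Under the absolute loss, each observation has bounded influence, and a weight $h_0/h$ of order $(\ln N)^{1/d}$ suffices.

## 6 Conclusion

For Gaussian regression on a periodic grid, we have determined how well several criteria based on the MC can perform. With the square loss, the $L_1$ modulus misses the minimax rate for bounded targets in every dimension $d\ge2$. In the plane it does so with or without the bound on the target. For $d\ge3$ and $1<q<\infty$, the locally averaged $L_q$ modulus is optimal exactly when $d=3$ and $q\ge2$. No rule for choosing the weight removes these losses. For bounded targets of bounded variation and $d\ge3$, the questions of [1] have a positive answer: the $L_1$ empirical risk with the $L_1$ modulus and $h_0=C_2(\ln N/N)^{1/d}$ attains the minimax rate.

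The lower bounds for (3) do not apply when the minimization is confined to a smaller model family. The proof for $q>1$ uses $\vartheta>0$ in (2), although $\vartheta$ may be arbitrarily small. The case $\vartheta=0$, the case $q=\infty$, the planar case with $q>1$, and random inputs are not settled here.
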